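# CONDITIONAL TIME LOWER BOUNDS FOR TESTING SPARSE POLYNOMIAL THRESHOLD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, O'Donnell, Servedio, Shpilka and Wimmer showed that $k$-sparse polynomial threshold functions can be $\epsilon$-tested in time $\mathrm{poly}(2^{k^2},1/\epsilon)\cdot n$, and asked whether the dependence on $k$ can be lowered to $2^{O(k)}$. Assuming the randomized Exponential Time Hypothesis, we show that their exponent is optimal up to a logarithmic factor: at distance $\epsilon=2^{-k}$, every tester needs time $2^{\Omega(k^2/\log k)}$.

Under the same hypothesis, hardness persists at much larger distances. Testing at distance $k^{-\lambda}$ needs time $2^{\Omega(k\lambda/\log\lambda)}$, for $\lambda$ ranging from a large constant to $k/\log k$. In contrast, if the monomials are required to be linearly independent over $\mathbb F_2$, then time $\mathrm{poly}(2^k,1/\epsilon,n)$ suffices.

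The proofs rest on two structural results. One extends certain partial functions to total functions at an exactly known cost in monomials. The other constructs functions of $O(\log k)$ variables whose sparsest sign representations all use the same $k$ monomials.

**Key words.** Property testing, polynomial threshold functions, Fourier spectrum, Exponential Time Hypothesis

**AMS subject classifications.** 68Q17, 06E30, 94C10

## 1. Introduction

A property of Boolean functions may be testable with few queries even though it is expensive to interpret the answers. This issue is typical of testing by implicit learning [DLM+07], where the tester builds a small table describing its input and then searches for a hypothesis that fits the table.

Gopalan et al. [GOS+11] applied this method to functions of $k$ parities. Their tester builds a truth table in time $\mathrm{poly}(2^k,1/\epsilon,n)$. It then tries each of the $2^{O(k^2)}$ ways to choose $k$ parities from the span of the Fourier spectrum. Their main example is the class of $k$-sparse polynomial threshold functions, for which each choice can be checked by linear programming. At the end of their Section 6.4 they ask whether the running time can be reduced to $2^{O(k)}$, for this class or for other natural ones.

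In this paper we give a negative answer for sparse polynomial threshold functions, assuming the randomized Exponential Time Hypothesis (rETH). Among testers whose running time is polynomial in $1/\epsilon$, exhaustive search is optimal up to a factor of $\log k$ in the exponent.

### 1.1. Sign representations and density

For $\alpha,x\in\mathbb F_2^n$ let $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$. We write a real function on $\mathbb F_2^n$ as a polynomial $q=\sum_\alpha\hat q(\alpha)\chi_\alpha$. Its *monomials* are the characters indexed by $\mathrm{Spec}(q)=\{\alpha:\hat q(\alpha)\ne0\}$.

DEFINITION 1.1. *Let $Z\subseteq\mathbb F_2^n$ and $f:Z\to\{-1,1\}$. A polynomial $q$* represents *$f$ if $f(x)q(x)>0$ for all $x\in Z$. The* density *$\mathrm{dens}(f)$ is the least number of monomials in such a polynomial. A total function of density at most $k$ is a* $k$-sparse polynomial threshold function (PTF).

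One may also allow a constant term free of charge. Our lower bounds hold under either convention (Remark 2.2).

### 1.2. Our results and techniques

**1.2.1. A nearly quadratic exponent.** Our first result almost matches the upper bound of [GOS+11].

THEOREM 1.2. **[Small distance]** *Assume rETH. There is a constant $c>0$ such that no algorithm $2^{-k}$-tests $k$-sparse PTFs in time $2^{ck^2/\log k}\,\mathrm{poly}(n)$.*

A parity on $\Theta(k)$ variables carries $\Theta(k)$ bits, and we store a satisfying assignment in about $k/\log k$ parities. The remaining monomials describe a set of inputs on which these parities are checked against the formula. The difficulty is that the function must be total, and the monomials describing the set must be of no help in passing the checks. Theorem 3.2 arranges this. For another simple class of functions of $k$ parities, we obtain the bound $2^{\Omega(k^2)}$ under rETH (Proposition 4.6).

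**1.2.2. Larger distances.** Theorem 1.2 leaves open whether hardness is confined to exponentially small $\epsilon$. It is not.

THEOREM 1.3. **[Larger distances]** *Assume rETH. There are constants $c>0$ and $\lambda_0$ with the following property. Let $\lambda=\lambda(k)$ be an integer function, computable in time $\mathrm{poly}(k)$, with $\lambda_0\le\lambda(k)\le k/\log k$ and $\lambda(k+1)\le2\lambda(k)$ for all large $k$. Then no algorithm $k^{-\lambda}$-tests $k$-sparse PTFs in time $2^{ck\lambda/\log\lambda}\,\mathrm{poly}(n)$.*

Taking $\lambda$ to be a large constant rules out even the running time $2^{O(k)}\cdot2^{(1/\epsilon)^{o(1)}}\cdot\mathrm{poly}(n)$. We do not determine whether time $2^{O(k)}$ is possible for constant $\epsilon$.

Here the hard functions have at most $\lambda\log k$ variables. On each of several subcubes, the function forces the projections of its monomials to form a prescribed set (Theorem 3.3). Finding a sparse representation then amounts to fitting these projections together.

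**1.2.3. Independent parities.** Linear dependence among the monomials is essential to both lower bounds.

THEOREM 1.4. **[Independent parities]** *The class of linear threshold functions of at most $k$ linearly independent parities can be $\epsilon$-tested in time $\mathrm{poly}(2^k,1/\epsilon,n)$.*

### 1.3. Related work

The query complexity of testing Fourier dimension has since been nearly settled by Chen [Che26]. That problem does not involve choosing the parities. We know of no earlier result that excludes time $2^{O(k)}$ for sparse PTFs.

Sparse sign representations were studied by Bruck [Bru90], and Sezener and Oztop [SO15] give algorithms for minimizing them in low dimensions. Finding a sparsest linear separator for a list of examples is a classical hard problem [AK98]. For inputs given as truth tables, minimization is NP-hard for DNFs (see [AHM+08]) and for OR-AND-MOD circuits [HOS18]. Ilango proved hardness under ETH for partial circuit minimization [Ila20] and formula minimization [Ila21]. We follow [AHM+08, HOS18] in treating a partial function first and then making it total. NP-hardness would not by itself answer the question of [GOS+11], since we must encode formulas of size $\omega(k)$ using only $k$ monomials.

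The reconstruction problem in Section 5 is a variant of discrete tomography [GGP99]. Its hardness proof uses Valiant's two-phase routing [Val82], and loses a logarithm as in the embedding arguments of Marx [Mar10].

**Organization of the paper.** Section 2 contains preliminaries and Section 3 the structural theorems. Sections 4, 5 and 6 prove Theorems 1.2, 1.3 and 1.4, respectively.

## 2. Preliminaries

Logarithms are to base 2. We identify $\mathbb F_2$ with $\{0,1\}$. A *formula* is a CNF with three literals per clause. By the sparsification lemma [IPZ01], rETH can be stated as follows.

HYPOTHESIS 2.1 (rETH). *There is $\delta>0$ such that no bounded-error randomized algorithm decides satisfiability of $m$-clause formulas in time $O(2^{\delta m})$.*

An *$\epsilon$-tester* for a class has oracle access to $f:\mathbb F_2^n\to\{-1,1\}$. With probability at least $2/3$, it accepts if $f$ is in the class, and rejects if $f$ differs from every member on at least an $\epsilon$ fraction of inputs. If $\epsilon\le2^{-n}$, a tester therefore decides membership exactly. Our reductions write down the truth table of $f$ and use it to answer the tester's queries.

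REMARK 2.2. *Let $f'(x,y)=(-1)^yf(x)$ for a new bit $y$. In any representation of $f'$, the monomials involving $y$ give a representation of $f$. Hence $f'$ needs exactly $\mathrm{dens}(f)$ monomials, whether or not a constant term is free. Both of our reductions leave room for this extra bit.*

We use Parseval's identity and the standard formula

$$\sum_\gamma\hat G(\gamma)^4=\mathop{\mathbf E}_{x_1,x_2,x_3}\big[G(x_1)G(x_2)G(x_3)G(x_1+x_2+x_3)\big].\tag{2.1}$$

For a function $F$ on $\{-1,1\}^K$ we write $\hat F(S)=\mathbf E[F(y)y^S]$, where $y^S=\prod_{j\in S}y_j$.

## 3. Structural theorems about sign representations

### 3.1. Completing a partial function

DEFINITION 3.1. *A nonempty set $Z\subseteq\{0,1\}^d$ is* exact *if it is given as the solution set of a system of linear equations over the integers in which every variable occurs.*

THEOREM 3.2. *[Completion Theorem.] Let $Z\subseteq\{0,1\}^d$ be exact, let $\tau:Z\to\{-1,1\}$, and let $n=d+5$. There is a total function $f$ on $\mathbb F_2^n$ with*

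$$\mathrm{dens}(f)=n+\mathrm{dens}(\tau).$$

*Its truth table can be computed in time polynomial in $2^d$ and the length of the system.*

*Proof.* Write the equations as $E_j(X)=0$. Let $E=\sum_jB^jE_j$, where the integer $B$ exceeds the absolute value of every coefficient and every value of the $E_j$. Then $E$ vanishes exactly on $Z$, and every variable has a nonzero coefficient in $E$. For $z\in\{0,1\}^4$ define

$$\Pi(X,z)=5E(X)+(2z_1+2z_2-3z_3)+(5\max|E|+4)z_4.$$

The middle term takes the values $-3,-1,0,1,2,4$, and is zero only when $z_1=z_2=z_3=0$. Thus $\Pi$ vanishes exactly on $Z\times\{0\}$. It has two further properties.

(i) $\Pi>0$ on more than half of the cube. Indeed, it is positive whenever $z_4=1$, and at some points with $z_4=0$.

(ii) For each variable, some two points differing only in that variable give $\Pi$ strictly opposite signs. For a variable of $X$, start from a point of $Z$ with $z_4=0$. Flipping the variable makes $5E$ a nonzero multiple of 5, and we give the middle term the value $\pm1$ of the opposite sign. For $z_1$ and $z_2$, move the middle term from $-1$ to $1$, and for $z_3$ move it from $2$ to $-1$. For $z_4$, start at any point where $\Pi<0$.

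We claim that any polynomial $q_1$ representing $\mathrm{sgn}\,\Pi$ on $\{\Pi\ne0\}$ has at least $n$ monomials. Otherwise the differences of elements of $\mathrm{Spec}(q_1)$ span a proper subspace of $\mathbb F_2^{n-1}$. A nonzero $h$ orthogonal to this subspace satisfies $q_1(x+h)=\sigma q_1(x)$ for all $x$, with a fixed sign $\sigma$. By (i), $\Pi$ is positive at both points of some pair $\{x,x+h\}$, so $\sigma=1$.

Now take a pair from (ii) for a variable in the support of $h$. Reset the variables in that support, first to maximize $\Pi$ and then to minimize it. The resulting points differ by $h$ and have strictly opposite signs. Thus $\sigma=-1$, a contradiction.

Using one more bit $y$, define

$$f(X,z,y)=\begin{cases}(-1)^y\,\mathrm{sgn}\,\Pi(X,z)&\text{if }\Pi(X,z)\ne0,\\ \tau(X)&\text{otherwise.}\end{cases}$$

If $q$ represents $\tau$, then $M(-1)^y\Pi+q$ represents $f$ for large $M$, and $\Pi$ has at most $n$ monomials. Conversely, write a representation of $f$ as $q_0+(-1)^yq_1$, with $q_0,q_1$ independent of $y$. Subtracting its values at $y=0$ and $y=1$ shows that $q_1$ represents $\mathrm{sgn}\,\Pi$ where $\Pi\ne0$. Adding them shows that $q_0(X,0)$ represents $\tau$. So there are at least $n+\mathrm{dens}(\tau)$ monomials. □

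### 3.2. Functions that determine their monomials

Call $w\in\{26,27\}^K$ *admissible* if each value occurs at least $K/3$ times and $\sum_jw_j$ is odd.

THEOREM 3.3. *[Rigidity Theorem.] Let $K$ be sufficiently large, let $w$ be admissible, and let $L\ge60\log K$. Fix any $\beta_1,\dots,\beta_K\in\mathbb F_2^b$. Choose "tags" $\theta_1,\dots,\theta_K\in\mathbb F_2^L$ independently and uniformly, and put*

$$\alpha_j=(\theta_j,\beta_j),\qquad g=\mathrm{sgn}\Big(\sum_jw_j\chi_{\alpha_j}\Big).$$

*Except with probability $O(K^{-4})$, the $\alpha_j$ are distinct and every representation of $g$ with at most $K$ monomials has spectrum exactly $\{\alpha_1,\dots,\alpha_K\}$.*

Equal weights would not work: in a majority of an odd number of variables, one variable can be replaced by plus or minus the product of all of them.

We first construct two test functions on $\{-1,1\}^K$ for each index $i$, supported where the $i$th variable decides the sign. We then transfer them to $\mathbb F_2^{L+b}$. All asymptotic estimates are as $K\to\infty$, uniformly in the other parameters.

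LEMMA 3.4. *For each $i\in[K]$ there are functions $\nu_i,\psi_i:\{-1,1\}^K\to\mathbb R$, bounded by $O(K^{3/2})$, such that:*

1. *$\nu_i\ge0$ and $|\psi_i|\le O(K)\nu_i$. Wherever $\nu_i(y)>0$, we have $\mathrm{sgn}(\sum_jw_jy_j)=y_i$.*
2. *For $F\in\{\nu_i,\psi_i\}$, we have $\hat F(S)=0$ if $i\in S$ or $|S|$ is odd, and $|\hat F(S)|=O(K^{-\min(|S|,20)/2})$ for every $S$.*
3. *$\hat\nu_i(\emptyset)$ and $\hat\psi_i(\emptyset)$ tend to positive constants, and $\hat\psi_i(S)=o(1/K)$ for $|S|=2$.*

*Proof.* Let $P(y)=\sum_{j\ne i}w_jy_j$ and $V=\sum_{j\ne i}w_j^2=\Theta(K)$. The parity of $P(y)$ does not depend on $y$. Choose $\rho\in\{22,23\}$ of that parity, and set

$$H_\nu(t)=\sqrt V\cos^{\rho+2}t,\qquad H_\psi(t)=\sqrt V\,(3-V\sin^2t)\cos^\rho t.$$

Define $\nu_i$ and $\psi_i$ by substituting these for $H$ in

$$F(y)=\frac1\pi\int_{-\pi/2}^{\pi/2}H(t)e^{\mathrm itP(y)}\,dt.$$

All frequencies of $H$ have the parity of $\rho$, so $F(y)$ is the coefficient of $e^{-\mathrm itP(y)}$ in $H$. It is real, and it vanishes unless $|P(y)|\le\rho+2<w_i$. On that range, $\nu_i\ge2^{-25}\sqrt V$ and $|\psi_i|\le\sqrt V(3+V)$. This gives Part 1.

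The function $F$ is even and independent of $y_i$, which gives the vanishing coefficients in Part 2. For $i\notin S$,

$$\hat F(S)=\frac1\pi\int_{-\pi/2}^{\pi/2}H(t)\prod_{j\in S}\mathrm i\sin(w_jt)\prod_{j\notin S\cup\{i\}}\cos(w_jt)\,dt.\tag{3.1}$$

Let $\eta(t)$ be the distance from $t$ to $\frac\pi2\mathbb Z$. We have

$$\max(|\sin t|,|\cos t|)=\cos\eta(t)\le e^{-\eta(t)^2/2},\qquad\eta(t)\le\eta(26t)+\eta(27t).$$

By admissibility, the product of sines and cosines in (3.1) has absolute value at most $e^{-K\eta(t)^2/25}$, even after any 20 factors are omitted.

Let $\ell=\min(|S|,20)$. For $|t|\le\pi/4$, bound $\ell$ of the sines by $27|t|$. The integrand is then

$$O\big(\sqrt K(1+Kt^2)|t|^\ell e^{-Kt^2/25}\big),$$

which contributes $O(K^{-\ell/2})$. For $|t|>\pi/4$ we have $\cos t\le\eta(t)$, so the integrand is $O(K^{3/2}\eta^{22}e^{-K\eta^2/25})$. This contributes $O(K^{-10})$, proving Part 2.

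For Part 3, substitute $t=u/\sqrt V$ on $|t|\le\pi/4$. The product of cosines tends to $e^{-u^2/2}$, and the preceding bound permits dominated convergence. Hence

$$\hat\nu_i(\emptyset)\to\frac1\pi\int_{\mathbb R}e^{-u^2/2}du>0,\qquad\hat\psi_i(\emptyset)\to\frac1\pi\int_{\mathbb R}(3-u^2)e^{-u^2/2}du>0,$$

$$\frac{V}{w_jw_l}\,\hat\psi_i(\{j,l\})\to-\frac1\pi\int_{\mathbb R}(3-u^2)u^2e^{-u^2/2}du=0.\qquad\square$$

Put $y(x)=(\chi_{\alpha_1}(x),\dots,\chi_{\alpha_K}(x))$ and $\alpha_S=\sum_{j\in S}\alpha_j$.

LEMMA 3.5. *Except with probability $O(K^{-4})$, the following hold. The vectors $\alpha_S$ with $|S|<20$ are distinct. For each of the $2K$ functions $F$ of Lemma 3.4, the coefficient $\widehat{F\circ y}(\gamma)$ is within $K^{-3}$ of $\hat F(S)$ if $\gamma=\alpha_S$ with $|S|<20$, and within $K^{-3}$ of zero for every other $\gamma$.*

*Proof.* Distinctness fails with probability at most $(K+1)^{38}2^{-L}$. Let $G$ be the part of $F$ on levels 20 and above. By Lemma 3.4 and Parseval's identity,

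$$\sum_S\hat G(S)^4=O(K^{-20})\,\mathbf E[F^2]=O(K^{-17}),$$

$$\|G\|_\infty\le\|F\|_\infty+\sum_{|S|<20}|\hat F(S)|=O(K^{10}).$$

Apply (2.1) to $G\circ y$. For all but a $7\cdot2^{-L}$ fraction of triples $x_1,x_2,x_3$, their projections to the first $L$ coordinates are linearly independent. For such a triple, the random tags make $y(x_1),y(x_2),y(x_3)$ independent and uniform, and $y(x_1+x_2+x_3)$ is their coordinatewise product. Therefore

$$\mathop{\mathbf E}_\theta\sum_\gamma\widehat{G\circ y}(\gamma)^4\le\sum_S\hat G(S)^4+7\cdot2^{-L}\|G\|_\infty^4=O(K^{-17}).$$

By Markov's inequality, all coefficients of $G\circ y$ have magnitude at most $K^{-3}$, except with probability $O(K^{-5})$. A union bound over the $2K$ functions finishes the proof. □

*Proof of Theorem 3.3.* Assume the conclusions of Lemma 3.5. Let $q$ represent $g$ with at most $K$ monomials, and suppose that $I=\{i:\alpha_i\notin\mathrm{Spec}(q)\}$ is nonempty. Then $\mathrm{Spec}(q)$ has at most $|I|$ elements outside $\{\alpha_1,\dots,\alpha_K\}$.

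Call $\gamma\in\mathrm{Spec}(q)$ a *neighbor* of $i$ if $\gamma=\alpha_T$ with $i\in T$ and $|T|\in\{3,5\}$, and call $|T|$ its size. No $\alpha_j$ is a neighbor, and each $\gamma$ is a neighbor of at most five indices. We can therefore fix $i\in I$ with at most five neighbors.

Write $\nu=\nu_i\circ y$ and $\psi=\psi_i\circ y$. By the two lemmas, $\hat\nu(0)$ and $\hat\psi(0)$ are $\Theta(1)$. For $\gamma\ne0$ we have $\hat\psi(\gamma)=o(1/K)$ and

$$|\hat\nu(\gamma)|=\begin{cases}O(K^{-1})&\text{if }\gamma=\alpha_S,\ |S|=2,\ i\notin S,\\O(K^{-2})&\text{if }\gamma=\alpha_S,\ |S|=4,\ i\notin S,\\O(K^{-3})&\text{otherwise.}\end{cases}$$

Let $M=\max_\gamma|\hat q(\gamma)|>0$. Let $M_3$ be the same maximum over neighbors of $i$ of size 3, or zero if there are none. Put $A=\mathbf E[\nu|q|]$. On the support of $\nu$, the sign of $q$ is $\chi_{\alpha_i}$. Since $\hat q(\alpha_i)=0$,

$$A=\sum_\gamma\hat q(\gamma)\hat\nu(\gamma+\alpha_i)=O(M_3/K)+O(M/K^2).\tag{3.2}$$

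Next let $\gamma$ be a neighbor of $i$ of size 3. Then

$$A\ge|\mathbf E[\nu q\chi_\gamma]|\ge\hat\nu(0)|\hat q(\gamma)|-\sum_{\gamma'\ne\gamma}|\hat q(\gamma')|\,|\hat\nu(\gamma+\gamma')|.$$

If $\gamma'\in\mathrm{Spec}(q)$ and $\gamma+\gamma'=\alpha_S$ with $|S|=2$ and $i\notin S$, then $\gamma'$ is also a neighbor of $i$. So at most five terms of the sum are $O(M/K)$, and each other term is $O(M/K^2)$. As $A=O(M/K)$ by (3.2), we get $M_3=O(M/K)$. Substituting back into (3.2) gives $A=O(M/K^2)$.

Finally, choose $\gamma$ with $|\hat q(\gamma)|=M$. Since $|\psi|\le O(K)\nu$,

$$O(K)\,A\ge|\mathbf E[\psi q\chi_\gamma]|\ge M\big(\hat\psi(0)-K\cdot o(1/K)\big)=\Omega(M).$$

For large $K$ this contradicts $A=O(M/K^2)$. Hence $I$ is empty. □

## 4. A nearly quadratic exponent

Theorem 1.2 follows from this reduction.

THEOREM 4.1. *There is $c_1>0$ such that, given a sufficiently large $k$ and a formula with $m\le c_1k^2/\log k$ clauses, one can construct in time $2^{O(k)}$ a function $f$ on fewer than $k$ variables such that $\mathrm{dens}(f)\le k$ if and only if the formula is satisfiable.*

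### 4.1. Storing an assignment in a matrix

Fix integers $R\ge r\ge4$. A *check* consists of indices $i,j\in[R]$ and three conditions of the form $v_c=b$, where $c\in[r]$ and $b\in\{0,1\}$. Conditions may repeat. A vector $v\in\mathbb F_2^r$ *matches* the check if it meets all three conditions. A *solution* to a list of checks is a choice of $P_1,\dots,P_R,Q_1,\dots,Q_R\in\mathbb F_2^r$ such that $P_i+Q_j$ matches no check with indices $i,j$.

LEMMA 4.2. *If $3m\le(R-1)\lfloor r/4\rfloor$, an $m$-clause formula can be efficiently converted into at most $2Rr$ checks that have a solution if and only if the formula is satisfiable. The all-ones vector matches one of the checks.*

*Proof.* Call the first $\lfloor r/4\rfloor$ coordinates *upper* and the others *lower*. Give each variable its own pair $(i,c)$, with $i\ge2$ and $c$ upper. Give each clause an index $j\ge2$ and three lower coordinates, one per literal. Clauses with the same index receive disjoint coordinates. The checks forbid the following events:

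- $(P_i+Q_1)_c=1$, for any $i$ and any lower $c$;
- $(P_1+Q_j)_c=1$, for any $j$ and any upper $c$;
- $P_1+Q_j$ vanishes on the three coordinates of a clause with index $j$;
- for a literal placed at $(j,c')$ whose variable is at $(i,c)$, the bit $(P_i+Q_j)_{c'}$ is 1 and $(P_i+Q_j)_c$ falsifies the literal.

The first two types force $P_1=Q_1$. Adding this vector to all the vectors, we may assume it is zero. These types then say that the $P_i$ are supported on upper coordinates and the $Q_j$ on lower ones. The last two types say that the $Q_j$ mark at least one literal of each clause, and that every marked literal is true under the assignment stored in the $P_i$. □

LEMMA 4.3. *For this list of checks, one can efficiently describe an exact set $\mathcal W$ on $O(R+r\log R)$ variables, which include $\bar u,\bar u'\in\{0,1\}^R$ and $\bar v\in\{0,1\}^r$, with the following property. The projection of $\mathcal W$ to $(\bar u,\bar u',\bar v)$ consists of the triples $(e_i,e_j,\bar v)$ such that $\bar v$ matches a check with indices $i,j$.*

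*Proof.* A *selector* is a block of bits constrained to sum to 1. Let $\bar u,\bar u'$ be selectors. Add three selectors $s^1,s^2,s^3$ indexed by $[r]\times\{0,1\}$, and require

$$s^l_{c,1}\le\bar v_c\le1-s^l_{c,0}\qquad\text{for all }l,c.$$

The five selectors describe a check that $\bar v$ matches. It remains to require that this check is on the list.

Number all possible checks in mixed radix. The number of the selected check is then a linear form in the selectors, with $O(\log R)$ binary digits. Introduce bits $o_t$ and equate $\sum_t2^to_t$ to this form. Arrange the numbers of the listed checks in an $R\times2r$ table $T$, repeating entries if necessary. Add selectors $\sigma\in\{0,1\}^R$ and $\pi\in\{0,1\}^{2r}$, and require

$$\Big|o_t-\sum_i\sigma_i\,\mathrm{bit}_t(T_{ic})\Big|\le1-\pi_c\qquad\text{for all }t,c.$$

These constraints say that the number equals the selected entry of $T$. There are $O(r\log R)$ linear inequalities, each with slack at most 2. Two new bits turn each into an equation. □

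### 4.2. The partial function

To the variables $\omega$ of $\mathcal W$ add a bit $a$ and vectors $u,u'\in\{0,1\}^R$, $v\in\{0,1\}^r$ and $z\in\{0,1\}^2$. For each coordinate $x$ of $(u,u',v)$, with corresponding coordinate $\bar x$ of $(\bar u,\bar u',\bar v)$, add bits $s_x,s'_x$ and the equations

$$x+s_x=\bar x,\qquad s_x+s'_x+a=1.$$

Also require $\sum_iu_i=\sum_ju'_j=a$, and $z_l+z'_l=1$ for two new bits $z'_1,z'_2$. This defines an exact set $Z$ on $O(R+r\log R)$ variables. For each $\omega\in\mathcal W$ and each $z$, it contains:

- *idle* points, with $a=0$, $u=u'=0$ and any $v\le\bar v$;
- one *active* point, with $a=1$ and $(u,u',v)=(\bar u,\bar u',\bar v)$.

On $Z$, every coordinate is an $\mathbb F_2$-affine function of $(\omega,u,u',v,z)$. Let $\tau=1$ at the idle points with $(v,z)=0$, and $\tau=-1$ on the rest of $Z$. We begin with completeness.

LEMMA 4.4. *If the checks have a solution, then $\mathrm{dens}(\tau)\le r+3$.*

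*Proof.* Consider the linear map

$$\xi=\Big(v+\sum_iu_iP_i+\sum_ju'_jQ_j,\ z\Big)\in\mathbb F_2^{r+2}.$$

It equals $(v,z)$ at idle points. It is nonzero at active points, because $\bar v$ matches a check that $P_i+Q_j$ does not. Hence $\sum_c(-1)^{\xi_c}-(r+1)$ represents $\tau$. □

For soundness, we use the idle points to show that a representation gains nothing from the auxiliary variables.

LEMMA 4.5. *If $\mathrm{dens}(\tau)\le r+3$, then the checks have a solution.*

*Proof.* Pad a representation with zero terms so that it has $r+3$ terms, and let $\Lambda$ be the linear map to $\mathbb F_2^{r+3}$ listing their parities. Then $\tau=G\circ\Lambda$, where $G:\mathbb F_2^{r+3}\to\{-1,0,1\}$ satisfies $G(x+\mathbf1)=-G(x)$. On $Z$ we can write

$$\Lambda=N(v,z)+Mu+M'u'+\Psi(\omega),$$

with $N,M,M'$ linear.

For $\xi\in\mathbb F_2^{r+2}$, let $D(\xi)=1$ if $\xi=0$ and $D(\xi)=-1$ otherwise. Choose $\omega_0\in\mathcal W$ with $\bar v=\mathbf1$. Its idle points show that

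$$G(\Psi(\omega_0)+N\xi)=D(\xi)\qquad\text{for all }\xi.$$

Thus $N$ is injective. Also $\mathbf1$ is outside the image of $N$, since otherwise $D$ would be balanced. Every vector in $\mathbb F_2^{r+3}$ is therefore uniquely of the form $\Psi(\omega_0)+N\xi+b\mathbf1$, and its $G$-value is $(-1)^bD(\xi)$.

Express $\Lambda$ in these coordinates. Then $b$ does not depend on $(v,z)$, and

$$\xi=(v,z)+\sum_iu_i\tilde P_i+\sum_ju'_j\tilde Q_j+\phi(\omega)$$

for some vectors $\tilde P_i,\tilde Q_j$ and some function $\phi$. Fix a point of $Z$ and vary $z$. Each of $\tau$ and $D(\xi)$ is negative for at least three of the four values of $z$, so $b=0$. Hence $\tau=D(\xi)$ throughout $Z$.

The idle points with $(v,z)=0$ now give $\phi(\omega)=0$ for all $\omega\in\mathcal W$. The active points give $(\bar v,z)\ne\tilde P_i+\tilde Q_j$ for every $z$, whenever $\bar v$ matches a check with indices $i,j$. So the first $r$ coordinates of the $\tilde P_i,\tilde Q_j$ form a solution. □

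*Proof of Theorem 4.1.* Take $R=\lfloor k/A\rfloor$ and $r=\lfloor R/\log k\rfloor$ for a large constant $A$. The number $d$ of variables of $Z$ then satisfies $d+r+8\le k$. Add variables constrained to be zero until equality holds. Lemma 4.2 applies if $c_1$ is small enough. Theorem 3.2 gives a function $f$ on $d+5<k$ variables with

$$\mathrm{dens}(f)=k-(r+3)+\mathrm{dens}(\tau).$$

Now apply Lemmas 4.4 and 4.5. □

*Proof of Theorem 1.2.* Given a formula with $m$ clauses, choose the least $k$ allowed by Theorem 4.1. Then $k^2/\log k=O(m)$, and constructing $f$ takes time $2^{o(m)}$. The assumed tester decides whether $\mathrm{dens}(f)\le k$ in time $2^{O(cm)+o(m)}$. For small $c$ this contradicts rETH. □

### 4.3. A class with no logarithmic loss

Let $\mathcal C_k$ consist of the functions $g(\chi_{\alpha_1},\dots,\chi_{\alpha_k})$ where $g=1$ whenever its first $\lfloor k/3\rfloor$ inputs are 1. This is an induced subclass in the sense of [GOS+11], and the condition on $g$ can be checked in time $\mathrm{poly}(2^k)$. Membership asks for a large subspace avoiding $f^{-1}(-1)$, as in the critical problem of Crapo and Rota [CR70].

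PROPOSITION 4.6. *Assume rETH. For some $c>0$, no algorithm $2^{-k}$-tests $\mathcal C_k$ in time $2^{ck^2}\mathrm{poly}(n)$.*

*Proof.* Apply Lemma 4.2 with $R=r=\lfloor k/3\rfloor$ and $k=\Theta(\sqrt m)$. On $\mathbb F_2^{3r}$, set $f(u,u',v)=-1$ if $u=u'=0$ and $v\ne0$, or if $(u,u')=(e_i,e_j)$ and $v$ matches a check with indices $i,j$. Set $f=1$ elsewhere.

We have $f\in\mathcal C_k$ exactly when $f=1$ on a subspace of codimension at most $r$. Such a subspace meets $\{u=u'=0\}$ only at zero, so it is the graph of a linear map $v=\sum_iu_iP_i+\sum_ju'_jQ_j$. The function equals 1 on this graph exactly when the $P_i,Q_j$ form a solution. □

## 5. Lower bounds at larger distances

THEOREM 5.1. *There are constants $c_2>0$ and $\lambda_0$ with the following property. Given a sufficiently large $k$, an integer $\lambda_0\le\lambda\le k/\log k$, and a formula with $m\le c_2k\lambda/\log\lambda$ clauses, a randomized algorithm constructs in time $k^{O(\lambda)}$ a function $f$ on at most $\frac12\lambda\log k$ variables. With probability $1-O(k^{-3})$, we have $\mathrm{dens}(f)\le k$ if and only if the formula is satisfiable.*

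### 5.1. Reconstructing a matrix from its marginals

Consider an unknown binary matrix. A *view* specifies one or two columns and a partition of the rows into *groups*. For each group, it also prescribes the multiset of patterns that the group's rows show in those columns. A list of views is *consistent* if some matrix agrees with all of them.

LEMMA 5.2. *Let $C\ge2$ be a power of two. An $m$-clause formula can be converted in time $\mathrm{poly}(m,C)$ into at most $18C$ views of a matrix with $2C$ columns and $O((m/C+C)\log C)$ rows. The views are consistent if and only if the formula is satisfiable.*

*Proof.* In this proof, a *constraint* says that exactly one of two or three bits equals 1.

*Step 1: constraints.* We use the standard reduction to one-in-three satisfiability (cf. [Sch78]). Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by constraints on

$$(\neg\ell_1,p_1,p_2),\qquad(\ell_2,p_2,p_3),\qquad(\neg\ell_3,p_3,p_4),$$

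where $p_1,\dots,p_4$ are new. Replace each original variable by a chain of bits joined by constraints of size two, so that their values alternate. Give each occurrence its own bit of the appropriate parity. We obtain at most $N=O(m)$ variables and at most $N$ constraints, without negations. Each variable lies in at most three constraints.

*Step 2: routing.* Let $C=2^h$. The columns are the pairs $(a,\sigma)\in\{0,1\}^h\times\{0,1\}$, and $\sigma$ is called the *side*. Join $(a,\sigma)$ to $(a',1-\sigma)$ when $a'$ arises from $a$ by deleting the first bit and appending a bit. There are at most $4C$ edges.

Assign each variable and each constraint a home column on side 0, with at most $\lceil N/C\rceil$ of each kind per home. Put $\Delta=3\lceil N/C\rceil$. Greedily color the variable–constraint incidences with colors $0,\dots,2\Delta-1$, so that incidences with the same variable home, or the same constraint home, get different colors.

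Consider an incidence with homes $(a,0)$ and $(a',0)$. Write its color modulo $C$ as an $h$-bit string $\mu$. The successive length-$h$ substrings of $a\mu a'$, on alternating sides, form a walk of length $2h$ between the homes. Each pair $(a,\mu)$, and each pair $(\mu,a')$, is used at most $\lceil2\Delta/C\rceil$ times. At a fixed position of the walk, a given substring arises from exactly $C$ of the relevant pairs. Hence each column is visited at most $(2h+1)(2\Delta+C)$ times.

Put $U=\lceil N/C\rceil+2(2h+1)(2\Delta+C)$, and form a grid of bits with these columns and $2U$ *lines*. Give each variable a cell in its home column. For each step of each walk, take two unused cells on a common line, one in each of the step's columns. Such a line exists because no column ever uses more than $U$ cells.

Join the two cells by a *horizontal* constraint. Join the first of them by a *vertical* constraint to the preceding cell of the walk, which is initially the variable's cell. Each step negates the value twice, so the last cell carries the variable's value. Impose each constraint of Step 1, as a vertical constraint, on the last cells of its walks. The grid is satisfiable exactly when the formula is.

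A vertical constraint meets at most six other vertical constraints. So those in one column can be split into seven families of disjoint constraints.

*Step 3: views.* Replace each line $\ell$ by four rows $(\ell,b)$, where $b=(b_0,b_1)\in\{0,1\}^2$. A grid assignment $x$ is intended to give the matrix

$$Y_{(\ell,b),c}=x_{\ell,c}\oplus b_{\mathrm{side}(c)}.\tag{5.1}$$

For each of the seven families in column $c$, make a view of $c$. For each constraint in the family and each $b$, group the rows $(\ell,b)$ whose lines occur in the constraint. Prescribe exactly one 1 if $b_{\mathrm{side}(c)}=0$, and exactly one 0 otherwise. For every other line, group its four rows and prescribe two 1s.

For each edge, make a view of its two columns. If a line has a horizontal constraint on this edge, prescribe $\{01,10\}$ for its rows with $b\in\{00,11\}$, and $\{00,11\}$ for its other two rows. For every other line, prescribe all four patterns for its four rows.

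If $x$ satisfies the grid, then (5.1) agrees with every view. Conversely, if $Y$ agrees with every view, then $x_{\ell,c}=Y_{(\ell,00),c}$ satisfies every vertical and horizontal constraint. □

### 5.2. The partial function

Let $A$ be a large constant, let $\lambda_0=2A$, and let $C$ be the largest power of two not exceeding $\lambda/A$. Apply Lemma 5.2. Form a set $\mathcal D$ of coordinates consisting of:

- one *data* coordinate for each column;
- a *name* field of $\lceil\log k\rceil$ coordinates;
- for each view, a *label* field of $\lceil\log k\rceil$ coordinates and two *tag* fields of $L=\lceil60\log k\rceil$ coordinates each.

Each view $\mathcal V$ gives two *regions*, and each region $a$ has a coordinate set $I_a\subseteq\mathcal D$. Region $(\mathcal V,1)$ uses the first tag field of $\mathcal V$, the name field, and the label field of $\mathcal V$. Region $(\mathcal V,2)$ uses the second tag field, the label field, and the data coordinates of $\mathcal V$.

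Define an exact set $Z$, in bits $\sigma_a,u_c,s_c$, by

$$\sum_a\sigma_a=1,\qquad u_c+s_c=\sum_{a:\,c\in I_a}\sigma_a\quad(c\in\mathcal D).$$

A point of $Z$ is specified by a region $a$ and a vector $u$ supported on $I_a$. Let $n$ be the number of variables of $Z$ plus five. For large $A$,

$$n=O(C\log k)\le\tfrac12\lambda\log k\le k/2.$$

Set $K=k-n$. The matrix of Lemma 5.2 has $O((c_2A+1/A)k)$ rows. Choosing $A$ large and then $c_2$ small makes this at most $k/4\le K/2$. Pad to $K$ rows, making each new row a singleton group with the zero pattern in every view. Give weight 27 to an odd number of padding rows, between $K/3$ and $K/2$ of them, and weight 26 to all other rows. These weights $w_j$ are admissible and constant on every group.

For each view $\mathcal V$, let $\mathrm{gr}_{\mathcal V}(j)$ be the number of the group containing row $j$. Distribute each group's prescribed patterns arbitrarily among its rows, and let $\pi_{\mathcal V}(j)$ be the pattern given to $j$. Using independent uniform tags, define vectors $\alpha^a_j\in\mathbb F_2^{I_a}$ by

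$$\alpha_j^{(\mathcal V,1)}=\big(\theta_j^{(\mathcal V,1)},\,j,\,\mathrm{gr}_{\mathcal V}(j)\big),\qquad\alpha_j^{(\mathcal V,2)}=\big(\theta_j^{(\mathcal V,2)},\,\mathrm{gr}_{\mathcal V}(j),\,\pi_{\mathcal V}(j)\big).$$

On region $a$, set

$$\tau=\mathrm{sgn}\Big(\sum_jw_j\chi_{\alpha_j^a}(u|_{I_a})\Big).$$

LEMMA 5.3. *If the views are consistent, then $\mathrm{dens}(\tau)\le K$.*

*Proof.* Let $Y$ agree with the views. For each $\mathcal V$ there is a group-preserving permutation $p_{\mathcal V}$ of the rows such that row $j$ of $Y$ shows the pattern $\pi_{\mathcal V}(p_{\mathcal V}(j))$. Let $\gamma_j\in\mathbb F_2^{\mathcal D}$ have name $j$ and data equal to row $j$ of $Y$. For each $\mathcal V$, give it label $\mathrm{gr}_{\mathcal V}(j)$ and tags $\theta_j^{(\mathcal V,1)}$ and $\theta_{p_{\mathcal V}(j)}^{(\mathcal V,2)}$.

On every region $a$, the projections of the $\gamma_j$ are a weight-preserving rearrangement of the $\alpha_j^a$. So $\sum_jw_j\chi_{\gamma_j}(u)$ represents $\tau$. □

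LEMMA 5.4. *Except with probability $O(k^{-3})$ over the tags, $\mathrm{dens}(\tau)\le K$ implies that the views are consistent.*

*Proof.* There are fewer than $k$ regions. By a union bound, we may assume that the conclusion of Theorem 3.3 holds in all of them.

Let $q$ represent $\tau$ with at most $K$ monomials. To a monomial $\chi_\eta(\sigma)\chi_\alpha(u)\chi_{\alpha'}(s)$ associate the vector $\gamma=\alpha+\alpha'\in\mathbb F_2^{\mathcal D}$. On each region $a$, the monomial equals $\pm\chi_{\gamma|_{I_a}}(u|_{I_a})$. By rigidity there are exactly $K$ associated vectors, and for every $a$ their projections to $I_a$ list $\alpha_1^a,\dots,\alpha_K^a$ once each.

The regions $(\mathcal V,1)$ show that each name $j\in[K]$ occurs once, and that the vector named $j$ has label $\mathrm{gr}_{\mathcal V}(j)$ for every $\mathcal V$. Let its data be row $j$ of a matrix $Y$. The regions $(\mathcal V,2)$ then show that every group of every view has its prescribed multiset of patterns. □

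*Proof of Theorem 5.1.* Theorem 3.2 gives a function $f$ on $n$ variables with $\mathrm{dens}(f)=n+\mathrm{dens}(\tau)$, in time $\mathrm{poly}(2^n,k)=k^{O(\lambda)}$. Since $n+K=k$, the claim follows from Lemmas 5.2, 5.3 and 5.4. □

*Proof of Theorem 1.3.* Given a formula with $m$ clauses, choose the least sufficiently large $k$ with $m\le c_2k\lambda(k)/\log\lambda(k)$. The growth condition on $\lambda$ gives $k\lambda/\log\lambda=O(m)$, with an absolute constant for large $m$. Constructing $f$ takes time $2^{O(\lambda\log k)}=2^{o(m)}$. Since $k^{-\lambda}\le2^{-n}$, the assumed tester decides satisfiability with error $1/3+o(1)$ in time $2^{O(cm)+o(m)}$. For small $c$ this contradicts rETH. □

## 6. Testing threshold functions of independent parities

When the parities are independent, a greedy choice replaces the search. For $f:\mathbb F_2^d\to\{-1,1\}$, give a basis $B$ of $\mathbb F_2^d$ the weight $\sum_{\alpha\in B}|\hat f(\alpha)|$. Call $B$ *good* if $f$ is a linear threshold function of $(\chi_\alpha)_{\alpha\in B}$.

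LEMMA 6.1. *If some basis is good, then every basis of maximum weight is good.*

*Proof.* Let $f=g(\chi_{\alpha_1},\dots,\chi_{\alpha_d})$, where the $\alpha_i$ form a basis and $g$ is a linear threshold function. The discrete derivative $D_ig$ does not change sign. For $i\in T$ this gives the standard inequality (cf. [GL94])

$$|\hat g(T)|=\big|\mathbf E[D_ig\cdot y^{T\setminus\{i\}}]\big|\le\mathbf E|D_ig|=|\hat g(\{i\})|.$$

Replacing $\alpha_i$ by $\alpha_T$ gives a basis exactly when $i\in T$. So no single exchange increases the weight, and by the matroid exchange property a good basis has maximum weight.

If an exchange preserves the weight, then $y^{T\setminus\{i\}}$ equals a fixed sign $\sigma$ wherever $D_ig\ne0$. Substituting $\sigma y^T$ for $y_i$ therefore leaves $g$ unchanged, and the new basis is good. Finally, any two maximum-weight bases of a matroid are connected by weight-preserving single exchanges. □

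*Proof of Theorem 1.4.* We use the implicit truth table algorithm of [GOS+11, Theorem 6.10] with distance $\epsilon/2$. It runs in time $\mathrm{poly}(2^k,1/\epsilon,n)$. Its tables express a function in terms of a basis for the span of its spectrum, and it has these guarantees:

- If $\mathrm{Spec}(f)$ spans a space of dimension at most $k$, it accepts and returns the table of $f$ with probability at least $2/3$.
- If it accepts with probability greater than $1/4$, then $f$ is $\epsilon/2$-close to a function $F$ whose spectrum spans a space of dimension at most $k$. The probability that it accepts with a table other than that of $F$ is at most $6/100$.

Run this algorithm, and reject if it rejects. Otherwise compute the Fourier transform of the table, find a maximum-weight basis greedily, and accept if linear programming shows that the basis is good. This takes time $2^{O(k)}$.

In a threshold function of independent parities, each relevant parity has a nonzero Fourier coefficient. The relevant parities thus form a basis for the span of the spectrum. By Lemma 6.1, the final check succeeds exactly when the tabulated function is in the class. Members are therefore accepted with probability at least $2/3$, and $\epsilon$-far functions with probability at most $1/4$. □
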